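\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dW}{\mathbf{d}_1}
\newcommand{\KL}{\mathrm{KL}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Smoothed Policy Iteration for monotone potential Mean Field Games:\\ a dimension barrier for flux averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Song proved the convergence of two Smoothed Policy Iteration algorithms for second order monotone potential Mean Field Games on $\T^d$, and observed no clear advantage of one over the other. We show that the dimension separates them. Fix the viscosity, the horizon, the bound on the controls and one constant measuring the convexity and smoothness of the data. To learn the equilibrium policy uniformly to a small fixed accuracy, \textbf{SPI1}, which averages policies, needs a number of iterations independent of $d$. In the worst case \textbf{SPI2}, which averages fluxes, needs $\exp(\Theta(\sqrt d))$ iterations; we prove both the lower and the upper bound. On $N$ independent copies of any one such game, apart from a degenerate case in which the algorithms coincide, \textbf{SPI2} needs $e^{cN}$ iterations before the gradient of its value function stays uniformly accurate per copy. Until then its potential gap per copy is at least of order $n^{-2}$, against $O(n^{-4})$ for \textbf{SPI1}.
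\end{abstract}

\section{Introduction}

Mean Field Games (MFGs) \cite{hcm,ll} describe Nash equilibria in a continuum of identical agents. We consider the second order system
\begin{equation}\label{MFG}
\left\{\begin{aligned}
&-\partial_t u-\sigma\Delta u+H(x,\nabla u)=f[m(t)](x)&&\text{in }Q,\\
&\partial_t m-\sigma\Delta m-{\rm div}\big(mH_p(x,\nabla u)\big)=0&&\text{in }Q,\\
&m(0,x)=m_0(x),\quad u(T,x)=g[m(T)](x)&&\text{in }\T^d,
\end{aligned}\right.
\end{equation}
where $\sigma>0$, $\T^d=\R^d/\Z^d$ and $Q=[0,T]\times\T^d$. An agent who uses the policy $q(t,x)$ moves according to $dX_t=-q\,dt+\sqrt{2\sigma}\,dB_t$. She pays the running cost $L(x,q)+f$ and the terminal cost $g$, where $L(x,\cdot)$ is the convex conjugate of $H(x,\cdot)$. The couplings $f,g$ are nonlocal and monotone, and they derive from potentials. We write $(u^*,m^*)$ for the solution and $q^*=H_p(x,\nabla u^*)$ for the equilibrium policy.

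The Smoothed Policy Iteration algorithms of Tang and Song \cite{ts} evaluate a smoothed policy $\bar q^{(n)}$ by solving linear equations, and then compute a greedy policy $q^{(n+1)}$. They differ only in the smoothing. If $m^{(k)}$ is the density generated by $q^{(k)}$, then
\begin{equation}\label{averages}
\textbf{SPI1}:\quad \bar q^{(n)}=\frac{\sum_{k=1}^n k\,q^{(k)}}{\sum_{k=1}^n k},
\qquad\qquad
\textbf{SPI2}:\quad \bar q^{(n)}=\frac{\sum_{k=1}^n k\,m^{(k)}q^{(k)}}{\sum_{k=1}^n k\,m^{(k)}}.
\end{equation}
The same uniform convergence theorem is proved in \cite{ts} for both, without a rate, and the one dimensional experiments there favour neither. We determine how far these two theorems can be made uniform in the dimension.

\textbf{Literature.} Policy iteration for MFGs was proposed by Cacace, Camilli and Goffi \cite{ccg}, and linear rates under smallness conditions are given in \cite{ct,lst}. For a single Hamilton--Jacobi--Bellman equation the method converges geometrically \cite{kss}, and the recent uniform estimate in \cite[Theorem 3.1]{ggktz} has a constant that does not involve $d$. Neural versions of policy iteration are now run on MFGs in hundreds or thousands of dimensions \cite{am,fang}, so it matters how the number of iterations depends on $d$.

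Flux averaging comes from Fictitious Play \cite{ch}, and the second formula in \eqref{averages} is a weighted version of the average policy of \cite{perrin}. The closest quantitative work is that of Lavigne and Pfeiffer \cite{lp}. For Fictitious Play with exact best responses, they prove that the potential gap is $O(n^{-2})$ with the learning rate $2/(n+2)$, and decays geometrically with a line search. Discretized problems and local couplings are treated in \cite{liup,ns1,ns2}. These results concern a fixed dimension. Meynard \cite{meynard} proves convergence of a Fictitious Play that averages open loop controls, for costs convex in the state. We know of no published rate, or lower bound, for the algorithms of \cite{ts}.

Our separation has an analogue in finite Markov decision processes. There the natural policy gradient method, which updates all states at the same speed, has a rate independent of the number of states \cite{aklm}. Guarantees for methods driven by visitation frequencies involve ratios of such frequencies \cite{kl,aklm}, and the softmax policy gradient method can be exponentially slow \cite{lwcc}.

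\textbf{Contributions.} We work under assumptions (H1)--(H5) of Section \ref{sec:prelim}. They are a quantitative form of the assumptions of \cite{ts}, with $H_{pp}$ also Lipschitz in $p$. They involve a structural constant $K$ and the bound $R$ on the controls. In the first two results the constants depend only on $\sigma,T,R,K$.
\begin{itemize}
\item From any initial guess, $\|q^{(n+1)}-q^*\|_\infty$ is at most $Cn^{-2}$ for \textbf{SPI1} and at most $e^{C\sqrt d}n^{-2}$ for \textbf{SPI2} (Theorem \ref{thm:upper}).
\item The exponent $\sqrt d$ is sharp. For every large $d$ there is an explicit game with $H=\frac12|p|^2$ in which \textbf{SPI2}, started from $q^{(0)}=0$, has $\|q^{(n+1)}-q^*\|_{L^1(Q)}\ge c$ for all $1\le n\le e^{c\sqrt d}$ (Theorem \ref{thm:lower}).
\item The obstruction does not require a specially designed game. Take any game satisfying (H1)--(H5), and any initial guess for which some $m^{(k)}$, $k\ge1$, differs from $m^*$. On $N$ independent copies, \textbf{SPI1} behaves exactly as on one copy. \textbf{SPI2} needs $e^{cN}$ iterations before $N^{-1/2}\|\nabla u^{(n)}-\nabla u^*\|_\infty$ stays small. In that range its potential gap per copy is at least $cn^{-2}$, against $O(n^{-4})$ for \textbf{SPI1} (Theorem \ref{thm:copies}). Here the Euclidean size of the controls grows like $\sqrt N$.
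\end{itemize}
The reason can be seen in \eqref{averages}. At a state where $m^{(1)}$ is much larger than $n^2$ times every later density, \textbf{SPI2} is still evaluating its first policy. Two bounded policies can generate densities whose ratio is $e^{c\sqrt d}$, and Proposition \ref{prop:ratio} shows that the ratio never exceeds $e^{C\sqrt d}$.

We count iterations with exact solution of the linear equations, and say nothing about the cost of solving them. The error in Theorem \ref{thm:lower} is measured with respect to Lebesgue measure, and it comes from states that the population seldom visits. For fixed $\sigma,T,R,K$, the potential gap of \textbf{SPI2} does tend to zero uniformly in $d$ (Lemma \ref{lem:descent}).

Section \ref{sec:prelim} contains the assumptions and the basic estimates. We recall the algorithms in Subsection \ref{sec:algo} and prove the upper bounds in Subsection \ref{sec:upper}. The lower bounds are in Subsections \ref{sec:lower} and \ref{sec:copies}. The estimates on linear equations are proved in the Appendix.

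\section{Preliminaries and Assumptions}\label{sec:prelim}
\subsection{Notation and data}
Vectors carry the Euclidean norm $|\cdot|$, matrices the operator norm, and $\|\cdot\|_\infty$ is the supremum of these norms. We also use the weighted norm $\|\varphi\|_\lambda=\sup_{t,x}e^{-\lambda(T-t)}|\varphi(t,x)|$. The Wasserstein distance $\dW$ on $\mathcal P(\T^d)$ is built on the Euclidean distance of the torus, and $\KL$ is the relative entropy. We write $W^{1,2}_r$ for the parabolic Sobolev space, always with $r>d+2$.

Fix $\sigma,T>0$, $K\ge1$ and $R\ge2$. We assume the following.
\begin{itemize}
\item[(H1)] $m_0$ is a positive probability density of class $\mathcal C^{2+\alpha}$ for some $\alpha\in(0,1)$.
\item[(H2)] $H\in\mathcal C^2(\T^d\times\R^d)$, $K^{-1}I\le H_{pp}\le KI$, and $H_{pp}$ is $K$-Lipschitz in $p$.
\item[(H3)] $f,g$ are continuous on $\mathcal P(\T^d)\times\T^d$, with $f[m]\in\mathcal C^1$, $g[m]\in\mathcal C^2$ and
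$$\|\nabla f[m]-\nabla f[m']\|_\infty+\|\nabla g[m]-\nabla g[m']\|_\infty\le K\dW(m,m').$$
There is a potential $F$ with $F[m']-F[m]=\int_0^1\!\int_{\T^d} f[(1-s)m+sm']\,d(m'-m)\,ds$, and likewise a potential $G$ for $g$.
\item[(H4)] $\int_{\T^d}(f[m]-f[m'])\,d(m-m')\ge0$ for all $m,m'$, and the same holds for $g$.
\item[(H5)] System \eqref{MFG} has a classical solution $(u^*,m^*)$, and $\|q^*\|_\infty\le R-1$.
\end{itemize}
Except in Subsection \ref{sec:copies}, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\sigma,T,R,K$. In particular they do not depend on $d$, $m_0$ or $n$.

\begin{remark}
For potential games, (H1)--(H4) follow from assumptions (A1)--(A4) of \cite{ts}, except for the Lipschitz continuity of $H_{pp}$. We use the latter only in the proof of Theorem \ref{thm:upper}. Under (A1)--(A4) a unique classical solution exists \cite{ll}, and (H5) corresponds to the requirement in \cite{ts} that $R$ be sufficiently large. We do not normalize the additive constants in $f[m]$ and $g[m]$, since they have no effect on policies.
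\end{remark}

\subsection{Policies and the potential}
A \emph{policy} is a Borel map $q:Q\to\R^d$ with $|q|\le R$. Let $\PP^q$ be the law of the solution of $dX_t=-q(t,X_t)dt+\sqrt{2\sigma}dB_t$ with $X_0\sim m_0$. The density $m^q(t,\cdot)$ of $X_t$ is positive and continuous on $Q$. It is the unique weak solution of
\begin{equation}\label{FPK}
\partial_tm-\sigma\Delta m-{\rm div}(mq)=0,\qquad m(0)=m_0 .
\end{equation}
The value of $q$ is the solution $u^q\in W^{1,2}_r(Q)$ of
\begin{equation}\label{evaluation}
-\partial_tu-\sigma\Delta u+q\cdot\nabla u=L(x,q)+f[m^q(t)],\qquad u(T)=g[m^q(T)].
\end{equation}
See \cite{LSU,krylov} and \cite[Appendix A]{ts} for these standard facts. It\^o's formula holds for $v\in W^{1,2}_r$ \cite{krylov} and gives
\begin{equation}\label{duality}
\int_{\T^d}v(\tau)m^q(\tau)-\int_{\T^d}v(0)m_0=\int_0^\tau\!\!\int_{\T^d}m^q\big(\partial_tv+\sigma\Delta v-q\cdot\nabla v\big).
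\end{equation}
By Girsanov's theorem, with $B$ the driving Brownian motion under $\PP^{q'}$,
\begin{equation}\label{girsanov}
\frac{d\PP^q}{d\PP^{q'}}=\exp\Big(-\int_0^T\frac{(q-q')\cdot dB}{\sqrt{2\sigma}}-\int_0^T\frac{|q-q'|^2}{4\sigma}dt\Big),\qquad
\KL(\PP^q|\PP^{q'})=\frac1{4\sigma}\int_Qm^q|q-q'|^2 .
\end{equation}
The potential of the game is
$$J(q)=\int_Qm^qL(x,q)+\int_0^TF[m^q(t)]\,dt+G[m^q(T)],$$
and $J(q)-J(q^*)$ is the \emph{potential gap}. The next identity is a mean field version of the performance difference lemma of \cite{kl}.

\begin{lemma}\label{lem:pdl}
For any policies $q,q'$,
$$J(q')-J(q)=\int_Qm^{q'}\big(L(x,q')-L(x,q)-(q'-q)\cdot\nabla u^q\big)+\mathcal B,\qquad 0\le\mathcal B\le C\sup_t\dW^2\big(m^q(t),m^{q'}(t)\big).$$
\end{lemma}
\begin{proof}
Write $m=m^q$ and $m'=m^{q'}$. Formula \eqref{duality} for $u^q$ and the policy $q'$ reads
$$\int_{\T^d}u^q(0)m_0=\int_Qm'\big(L(x,q)+f[m]+(q'-q)\cdot\nabla u^q\big)+\int_{\T^d}m'(T)g[m(T)].$$
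Subtract the same formula with $q'=q$. This gives the identity, with $\mathcal B$ equal to the time integral of
$$F[m']-F[m]-\int_{\T^d}f[m](m'-m)=\int_0^1\!\!\int_{\T^d}\big(f[m+s(m'-m)]-f[m]\big)(m'-m)\,ds,$$
plus the corresponding term for $G$ at time $T$. The bounds on $\mathcal B$ follow from (H4) and (H3).
\end{proof}

\subsection{Some estimates with explicit dependence on the dimension}
The following statements are proved in the Appendix. The first two are standard, and we need only that $d$ does not appear in them.

\begin{lemma}\label{lem:grad}
Let $q$ be a policy, $\tau\le T$, and let $v\in W^{1,2}_r$ solve $-\partial_tv-\sigma\Delta v+q\cdot\nabla v=f_1+f_2$ on $[0,\tau]\times\T^d$, with $f_1,f_2$ bounded. For $\lambda\ge4R^2/\sigma$,
$$\|\nabla v\|_\lambda\le2(\sigma\lambda)^{-1/2}\|f_1\|_\lambda+2T\|\nabla f_2\|_\infty+2\|\nabla v(\tau)\|_\infty .$$
\end{lemma}

\begin{lemma}\label{lem:stab}
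For any policies $q,q'$, any $t\in[0,T]$ and any bounded function $\beta\ge0$,
\begin{align}
\dW\big(m^q(t),m^{q'}(t)\big)&\le C\int_Qm^q|q-q'|,\label{stabW}\\
\|m^q(t)-m^{q'}(t)\|^2_{L^1(\T^d)}&\le C\int_Qm^q|q-q'|^2,\label{stabTV}\\
\int_Qm^q\beta&\le C\|\beta\|_\infty^{1/3}\Big(\int_Qm^{q'}\beta\Big)^{2/3}.\label{holder}
\end{align}
\end{lemma}

\begin{proposition}\label{prop:ratio}
For any policies $q,q'$,
$$\|\log m^q-\log m^{q'}\|_\infty\le C\sqrt d\,\|q-q'\|_\infty .$$
\end{proposition}

\section{Main results}
\subsection{Algorithms SPI1 and SPI2}\label{sec:algo}
Choose a policy $q^{(0)}$, put $\bar q^{(0)}=q^{(0)}$, and repeat the following steps for $n\ge0$.
\begin{itemize}
\item[\textbf{(i)}] \textbf{Evaluation.} Let $\bar m^{(n)}=m^{\bar q^{(n)}}$ and $u^{(n)}=u^{\bar q^{(n)}}$.
\item[\textbf{(ii)}] \textbf{Greedy update.} Let $q^{(n+1)}=\arg\max_{|a|\le R}\{a\cdot\nabla u^{(n)}-L(x,a)\}$ and $m^{(n+1)}=m^{q^{(n+1)}}$.
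\item[\textbf{(iii)}] \textbf{Smoothing.} Define $\bar q^{(n+1)}$ by \eqref{averages}.
\end{itemize}
Equation \eqref{FPK} is linear in the pair $(m,mq)$. Hence in \textbf{SPI2}
\begin{equation}\label{mixture}
\bar m^{(n)}=\sum_{k=1}^n\frac{2k}{n(n+1)}\,m^{(k)},\qquad n\ge1 .
\end{equation}
These are therefore the algorithms of \cite[Subsections 3.1 and 3.2]{ts}, where the smoothed policy of \textbf{SPI2} is called $\hat q^{(n)}$. Both satisfy
\begin{equation}\label{recursion}
\bar q^{(n+1)}=\bar q^{(n)}+\gamma_nr_n\big(q^{(n+1)}-\bar q^{(n)}\big),\qquad\gamma_n=\frac2{n+2},\qquad 0<\gamma_nr_n\le1,
\end{equation}
with $r_n=1$ for \textbf{SPI1} and $r_n=m^{(n+1)}/\bar m^{(n+1)}$ for \textbf{SPI2}. To treat them together, we set
$$\kappa=1\ \text{ for \textbf{SPI1}},\qquad\kappa=\sqrt d\ \text{ for \textbf{SPI2}}.$$
We measure the errors by
\begin{gather*}
e_n=\bar q^{(n)}-q^*,\qquad v_n=u^{(n)}-u^*,\qquad z_n=\nabla v_n,\\
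E_n=\|e_n\|_\infty,\qquad\rho_n=\sup_t\dW\big(\bar m^{(n)}(t),m^*(t)\big),\qquad h_n=J(\bar q^{(n)})-J(q^*).
\end{gather*}
Let $\ell(a)=L(x,a)-L(x,q^*)-(a-q^*)\cdot\nabla u^*$, which also depends on $(t,x)$. Since $L_q(x,q^*)=\nabla u^*$ and $K^{-1}I\le L_{qq}\le KI$,
\begin{equation}\label{ell}
\frac1{2K}|a-q^*|^2\le\ell(a)\le\frac K2|a-q^*|^2 .
\end{equation}
Put $\delta f_n=f[\bar m^{(n)}]-f[m^*]$ and $\delta g_n=g[\bar m^{(n)}(T)]-g[m^*(T)]$. As $u^*=u^{q^*}$, subtracting two copies of \eqref{evaluation} gives
\begin{equation}\label{error}
-\partial_tv_n-\sigma\Delta v_n+\bar q^{(n)}\cdot\nabla v_n=\ell(\bar q^{(n)})+\delta f_n,\qquad v_n(T)=\delta g_n .
\end{equation}
By strong convexity, the maximizer in step \textbf{(ii)} is a $K$-Lipschitz function of $\nabla u^{(n)}$, and it equals $q^*$ at $\nabla u^*$. With Lemma \ref{lem:grad}, \eqref{stabW} and $E_n\le2R$, we obtain
\begin{equation}\label{zbound}
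|q^{(n+1)}-q^*|\le K|z_n|,\qquad\|z_n\|_\infty\le C(E_n^2+\rho_n)\le CE_n .
\end{equation}

\subsection{Upper bounds}\label{sec:upper}
We first make the descent argument of \cite{ch,ts} quantitative. This step does not depend on the dimension for either algorithm.

\begin{lemma}\label{lem:descent}
For both algorithms, $\rho_n^2\le Ch_n$ and $h_n\le C/\log^2(n+2)$ for all $n\ge0$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:pdl} with $(q,q')=(q^*,\bar q^{(n)})$, together with \eqref{ell} and \eqref{stabW}, gives
\begin{equation}\label{gap}
c\rho_n^2\le\frac1{2K}\int_Q\bar m^{(n)}|e_n|^2\le h_n\le C\int_Q\bar m^{(n)}|e_n|^2 .
\end{equation}
In particular $h_n\le C$. Define the greedy improvement
\begin{align*}
\beta_n&=\max_{|a|\le R}\big\{(a-\bar q^{(n)})\cdot\nabla u^{(n)}-L(x,a)+L(x,\bar q^{(n)})\big\}\\
&=\max_{|a|\le R}\big\{(a-\bar q^{(n)})\cdot z_n-\ell(a)+\ell(\bar q^{(n)})\big\}.
\end{align*}
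The second expression and \eqref{zbound} show that $0\le\beta_n\le C$. Lemma \ref{lem:pdl} with $(q,q')=(\bar q^{(n)},q^*)$ gives $h_n\le\int_Qm^*\beta_n$.

In both algorithms $r_n\bar m^{(n+1)}$ is the density generated by a policy, namely $\bar q^{(n+1)}$ or $q^{(n+1)}$. So \eqref{holder} yields $\int_Qr_n\bar m^{(n+1)}\beta_n\ge ch_n^{3/2}$. For the same reason, \eqref{stabW} and \eqref{recursion} yield $\sup_t\dW(\bar m^{(n+1)}(t),\bar m^{(n)}(t))\le C\gamma_n$. Now apply Lemma \ref{lem:pdl} with $(q,q')=(\bar q^{(n)},\bar q^{(n+1)})$. By \eqref{recursion} and the convexity of $L$,
$$h_{n+1}\le h_n-\gamma_n\int_Qr_n\bar m^{(n+1)}\beta_n+C\gamma_n^2\le h_n-c\gamma_nh_n^{3/2}+C\gamma_n^2 .$$

Let $y_n=C_0/\log^2(n+2)$ with $C_0$ large, so that $h_0\le y_0$ and $h_1\le y_1$. For $n\ge1$ we have
$$y_{n+1}\ge\tfrac35y_n,\qquad y_n-y_{n+1}\le\frac{C_0\gamma_n}{\log^3(n+2)},\qquad\gamma_n\le\frac C{\log^3(n+2)} .$$
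If $h_n\le y_n/2$, then $h_{n+1}\le y_n/2+C\gamma_n^2$. If $y_n/2\le h_n\le y_n$, then $h_{n+1}\le y_n-c\gamma_n(y_n/2)^{3/2}+C\gamma_n^2$. For $C_0$ large enough both bounds are at most $y_{n+1}$, and the lemma follows by induction.
\end{proof}

To obtain uniform convergence, we must wait until the early policies have lost their weight at every state. This is where the dimension enters.

\begin{lemma}\label{lem:forget}
For every $\varepsilon\in(0,1)$, we have $E_n\le\varepsilon$ whenever $\log n\ge C(\kappa+1/\varepsilon)$.
\end{lemma}
\begin{proof}
By \eqref{ell}, $\|\ell(\bar q^{(n)})\|_\lambda\le KR\|e_n\|_\lambda$. Using \eqref{error}, \eqref{zbound} and Lemmas \ref{lem:grad} and \ref{lem:descent}, fix $\lambda=\lambda(\sigma,R,K)$ so large that
\begin{equation}\label{contraction}
\|q^{(n+1)}-q^*\|_\lambda\le\frac18\|e_n\|_\lambda+\frac{C_1}{\log(n+2)} .
\end{equation}
For a constant $M$ to be chosen, set
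$$\varepsilon_j=2^{1-j}R,\qquad n_0=1,\qquad n_{j+1}=n_j\big\lceil\exp(M\kappa\varepsilon_j+M/\varepsilon_j)\big\rceil .$$
We claim that
\begin{equation}\label{epochs}
\|q^{(k)}-q^*\|_\lambda\le\varepsilon_j\quad\text{for all }k\ge n_j .
\end{equation}
This is clear for $j=0$. Assume that it holds up to the index $j$, and let $n\ge n_{j+1}-1$.

At each point, \eqref{averages} expresses $e_n$ as a convex combination of the $q^{(k)}-q^*$. For $i<j$, let $W_i(t,x)$ be the total weight of the block $n_i\le k<n_{i+1}$. In \textbf{SPI2}, Proposition \ref{prop:ratio} and \eqref{epochs} give $m^{(k)}\le e^{C_2\kappa\varepsilon_i}m^{(l)}$ for all $k,l\ge n_i$. In \textbf{SPI1} the densities do not enter the weights. In both cases
$$W_i\le e^{C_2\kappa\varepsilon_i}\,\frac{\sum_{k=n_i}^{n_{i+1}-1}k}{\sum_{k=n_i}^nk}\le e^{C_2\kappa\varepsilon_i}\,\frac{(n_{i+1}-1)n_{i+1}}{n(n+1)}\le e^{C_2\kappa\varepsilon_i}\,\frac{n_{i+1}}{n_{j+1}} .$$
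Choose $M=\max\{2C_2,\,2R\log4,\,4C_1\}$. Then
$$\frac{n_{j+1}}{n_{i+1}}\ge e^{M\kappa\varepsilon_{i+1}}e^{(j-i)M/(2R)}\ge e^{C_2\kappa\varepsilon_i}4^{j-i},$$
so $W_i\le4^{i-j}$. Therefore
\begin{equation}\label{ebound}
\|e_n\|_\lambda\le\varepsilon_j+\sum_{i<j}4^{i-j}\varepsilon_i\le2\varepsilon_j .
\end{equation}
Since $\log(n+2)\ge M/\varepsilon_j$, inequality \eqref{contraction} gives $\|q^{(n+1)}-q^*\|_\lambda\le\varepsilon_j/2$. This proves \eqref{epochs} for $j+1$.

By \eqref{ebound}, $E_n\le C2^{-j}$ for all $n\ge n_{j+1}$. The $\varepsilon_j$ are summable, so $\log n_{j+1}\le C(\kappa+2^j)$. It remains to take $2^j$ of order $1/\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (H1)--(H5). There is $C=C(\sigma,T,R,K)$ such that, for every initial policy and every $n\ge1$,
$$\|q^{(n+1)}-q^*\|_\infty+\|\nabla u^{(n)}-\nabla u^*\|_\infty+\big(J(\bar q^{(n)})-J(q^*)\big)^{1/2}\le
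\begin{cases}C\,n^{-2}&\text{for \textbf{SPI1}},\\ e^{C\sqrt d}\,n^{-2}&\text{for \textbf{SPI2}}.\end{cases}$$
\end{theorem}
\begin{proof}
Let $\varepsilon\in(0,1)$ be a small constant, fixed below. By Lemma \ref{lem:forget} there is an integer $n_*\le e^{C\kappa/\varepsilon}$ such that
$$\kappa E_n\le\varepsilon\quad\text{and}\quad\gamma_n\le\varepsilon/2\qquad\text{for all }n\ge n_* .$$
Consider such $n$, and let $A=H_{pp}(x,\nabla u^*)$. For $\varepsilon$ small, \eqref{zbound} and (H5) show that the constraint in step \textbf{(ii)} is inactive. Thus $q^{(n+1)}-q^*=Az_n+O(E_n^2)$ by (H2). Moreover $|q^{(n+1)}-\bar q^{(n+1)}|\le|q^{(n+1)}-\bar q^{(n)}|\le CE_n$, so $|r_n-1|\le C\kappa E_n$ by Proposition \ref{prop:ratio}. Hence \eqref{recursion} becomes, uniformly on $Q$,
\begin{equation}\label{linear}
e_{n+1}=(1-\gamma_n)e_n+\gamma_nAz_n+O(\gamma_n\kappa E_n^2).
\end{equation}

As in the analysis of mirror descent \cite{aklm,perolat}, we weight the error by the equilibrium density. Put
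$$\|\varphi\|_*^2=\int_Qm^*A^{-1}\varphi\cdot\varphi,\qquad D_n=\|e_n\|_* .$$
By \eqref{stabW}, \eqref{stabTV} and \eqref{zbound},
\begin{equation}\label{zD}
\sup_t\|\bar m^{(n)}(t)-m^*(t)\|_{L^1}\le CD_n,\qquad\|z_n\|_\infty\le C(E_n^2+D_n).
\end{equation}
Apply \eqref{duality} to $v_n$, once with $q^*$ and once with $\bar q^{(n)}$, and subtract. By \eqref{error},
$$\int_Qm^*e_n\cdot z_n=\int_Q(m^*-\bar m^{(n)})\big(\ell(\bar q^{(n)})+\delta f_n\big)+\int_{\T^d}(m^*-\bar m^{(n)})(T)\,\delta g_n\le CE_n^2D_n,$$
because the terms with $\delta f_n$ and $\delta g_n$ are nonpositive by (H4). Expanding the square,
$$\|(1-\gamma_n)e_n+\gamma_nAz_n\|_*^2\le\big((1-\gamma_n)D_n+C\gamma_nE_n^2\big)^2+C\gamma_n^2D_n^2 .$$
The expression in parentheses is at least $D_n/2$. So the last term increases the square root by at most $C\gamma_n^2D_n$. With \eqref{linear} and \eqref{zD} we get, for some $C_3$ independent of $\varepsilon$,
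\begin{align}
D_{n+1}&\le(1-\gamma_n+C_3\gamma_n^2)D_n+C_3\gamma_n\kappa E_n^2,\label{Drec}\\
E_{n+1}&\le(1-\gamma_n)E_n+C_3\gamma_n(D_n+\kappa E_n^2).\nonumber
\end{align}

It follows that $Y_n=E_n+8C_3D_n$ satisfies $Y_{n+1}\le(1-\frac78\gamma_n+C\varepsilon\gamma_n)Y_n$. Fix $\varepsilon$ so that this factor is at most $1-\frac34\gamma_n$. Then
$$E_n\le Y_n\le C(n_*/n)^{3/2}\le e^{C\kappa}n^{-3/2}.$$
Since $(n+1)(n+2)(1-\gamma_n)=n(n+1)$, inequality \eqref{Drec} shows that $\tilde D_n=n(n+1)D_n$ satisfies
$$\tilde D_{n+1}\le(1+Cn^{-2})\tilde D_n+e^{C\kappa}n^{-2},\qquad\tilde D_{n_*}\le e^{C\kappa}.$$
Hence $D_n\le e^{C\kappa}n^{-2}$. By \eqref{zD} and \eqref{zbound}, the same bound holds for $\|z_n\|_\infty$ and $\|q^{(n+1)}-q^*\|_\infty$. By \eqref{gap} and \eqref{zD}, $h_n\le C(D_n^2+E_n^2D_n)\le e^{C\kappa}n^{-4}$. Finally, for $n<n_*$ all three errors are at most $C\le Cn_*^2n^{-2}$.
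\end{proof}

\subsection{A matching lower bound for SPI2}\label{sec:lower}
We begin with three functions of one space variable. Let $\omega=4\pi^2\sigma$ and, for $b\in(0,1/2)$,
\begin{gather*}
\nu(t,y)=1-be^{-\omega t}\cos2\pi y,\qquad\psi(t,y)=e^{-\omega(T-t)}\cos2\pi y,\\
\chi(t,y)=\chi_1(t)\cos2\pi y-b\,\frac{e^{-\omega T}(1-e^{-4\omega t})}{4\sigma}\cos4\pi y,\qquad\chi_1(t)=\frac{e^{-\omega T}\sinh\omega t}{\sigma}.
\end{gather*}
The functions $\nu$ and $\psi$ solve the forward and the backward heat equation, and
\begin{equation}\label{chi}
\partial_t\chi-\sigma\partial_{yy}\chi=-\partial_y(\nu\,\partial_y\psi),\qquad\chi(0)=0 .
\end{equation}
As $b\to0$, we have $\int_\T\chi/\nu\,dy=\frac b2e^{-\omega t}\chi_1(t)+O(b^2)$. We fix $b=b(\sigma,T)$ so small that
\begin{equation}\label{positive}
\int_\T\frac{\chi}{\nu}(t,y)\,dy\ge c_0>0\qquad\text{for }T/2\le t\le T .
\end{equation}
For $d\ge2$, put $w_1=1$ and $w_2=\dots=w_d=(d-1)^{-1/2}$. Then $\sum_iw_i^2=2$ and $\sum_iw_i\ge\sqrt d$. Let
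$$\phi(x)=\sum_{i=1}^dw_i\cos2\pi x_i,\qquad S(m)=\int_{\T^d}\phi\,dm-\int_{\T^d}\phi(x)\prod_{i=1}^d\nu(T,x_i)\,dx .$$
For a small $\theta>0$, consider the game
\begin{equation}\label{example}
H=\tfrac12|p|^2,\qquad f=0,\qquad g[m](x)=\big(\theta\tanh S(m)-\theta^2\big)\phi(x),\qquad m_0(x)=\prod_{i=1}^d(1-b\cos2\pi x_i).
\end{equation}
It is monotone, with potential $G=\theta\log\cosh S-\theta^2S$, and it satisfies (A1)--(A4) of \cite{ts}. Since $|\nabla\phi|^2\le8\pi^2$, it satisfies (H1)--(H4) with $K=1$ when $8\pi^2\theta\le1$. Translation invariance and the comparison principle give
\begin{equation}\label{qstar}
\|q^*\|_\infty\le\|\nabla g[m^*(T)]\|_\infty\le C\theta,
\end{equation}
so (H5) holds for small $\theta$. The coordinates $x_2,\dots,x_d$ will create a large density ratio, and $x_1$ will detect its effect on the greedy policy.

\begin{theorem}\label{thm:lower}
Let $\sigma,T>0$ and $R\ge2$. There are $\theta,c>0$ and $d_0$, depending only on $\sigma,T,R$, with the following property. For every $d\ge d_0$, algorithm \textbf{SPI2} for the game \eqref{example}, started from $q^{(0)}=0$, satisfies
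$$\int_Q|q^{(n+1)}-q^*|\,dx\,dt\ge c\qquad\text{for all }1\le n\le e^{c\sqrt d}.$$
The constraint $|a|\le R$ is inactive at every iteration.
\end{theorem}
\begin{proof}
Until the last line of the proof, constants do not depend on $\theta$, which is taken sufficiently small. Write $\Psi(t,x)=\sum_iw_i\psi(t,x_i)=e^{-\omega(T-t)}\phi(x)$.

\emph{Step 1: policies with explicit densities.} For small $|s|$, define
$$\mathsf m_s(t,x)=\prod_{i=1}^d(\nu+sw_i\chi)(t,x_i),\qquad(\mathsf q_s)_i(t,x)=-\frac{sw_i\,\nu\,\partial_y\psi}{\nu+sw_i\chi}(t,x_i).$$
By \eqref{chi}, each factor of $\mathsf m_s$ solves the one dimensional equation \eqref{FPK} with the corresponding component of $\mathsf q_s$. Hence $\mathsf m_s=m^{\mathsf q_s}$. Since $\sum_iw_i^2=2$,
\begin{equation}\label{reference}
\mathsf q_s=-s\nabla\Psi+O(s^2),\qquad S(\mathsf m_s(T))=s\chi_1(T).
\end{equation}

\emph{Step 2: the equilibrium and the iterates.} Comparing $q^*$ with the zero policy in \eqref{stabW}, we get $|S(m^*(T))|\le C\|q^*\|_\infty$. The first inequality in \eqref{qstar} then gives $\|q^*\|_\infty\le C\theta^2+C\theta\|q^*\|_\infty$, so $q^*=O(\theta^2)$. Put
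$$s_*=\theta^2-\theta\tanh S(m^*(T))=\theta^2+O(\theta^3).$$
The function $u^*+s_*\Psi$ vanishes at time $T$ and solves the backward heat equation with source $-\frac12|q^*|^2=O(\theta^4)$. By Lemma \ref{lem:grad} and \eqref{reference},
$$q^*=-s_*\nabla\Psi+O(\theta^4)=\mathsf q_{s_*}+O(\theta^4).$$
Thus $S(m^*(T))=s_*\chi_1(T)+O(\theta^4)$ by \eqref{stabW}, and
$$\eta:=\theta^2-s_*=\chi_1(T)\theta^3+O(\theta^4).$$

The zero policy generates $\mathsf m_0$, and $S(\mathsf m_0(T))=0$. So $u^{(0)}=-\theta^2\Psi$, and
\begin{equation}\label{first}
q^{(1)}=-\theta^2\nabla\Psi=\mathsf q_{\theta^2}+O(\theta^4),\qquad e_1=q^{(1)}-q^*=-\eta\nabla\Psi+O(\theta^4).
\end{equation}
In this game $\|\nabla\delta g_n\|_\infty\le C\theta E_n$. Lemma \ref{lem:grad} applied to \eqref{error} therefore gives
$$\|q^{(n+1)}-q^*\|_\infty\le\|z_n\|_\infty\le C(E_n+\theta)E_n .$$
Also $E_n\le\max_{1\le k\le n}\|q^{(k)}-q^*\|_\infty$. By induction, $E_n\le E_1=O(\theta^3)$ and $z_n=O(\theta^4)$ for all $n\ge1$. In particular the constraint is never active, $q^{(n+1)}-q^*=z_n$, and
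\begin{equation}\label{later}
q^{(k)}=\mathsf q_{s_*}+O(\theta^4)\qquad\text{for all }k\ge2 .
\end{equation}

\emph{Step 3: the first density dominates on most of the torus.} By \eqref{first}, \eqref{later} and Proposition \ref{prop:ratio}, for all $k\ge2$,
$$\log\frac{m^{(1)}}{m^{(k)}}=\log\frac{\mathsf m_{\theta^2}}{\mathsf m_{s_*}}+O(\theta^4\sqrt d)=\eta\,\Xi+O(\theta^4\sqrt d),\qquad\Xi(t,x)=\sum_{i=1}^dw_i\frac\chi\nu(t,x_i).$$
Let $t\in[T/2,T]$. Under Lebesgue measure, $\Xi(t,\cdot)$ is a sum of independent terms bounded by $Cw_i$. Its mean is at least $c_0\sqrt d$ by \eqref{positive}. By Hoeffding's inequality, the set $\Omega_t=\{x:\Xi(t,x)\ge c_0\sqrt d/2\}$ has measure at least $1-e^{-cd}$. Since $\eta\ge c\theta^3$, there is $c_1>0$ such that
$$m^{(k)}(t,x)\le e^{-c_1\theta^3\sqrt d}\,m^{(1)}(t,x)\qquad\text{for all }x\in\Omega_t,\ k\ge2 .$$
Let $1\le n\le\exp(c_1\theta^3\sqrt d/4)$. On $\Omega_t$, the indices $k\ge2$ have total weight at most $\exp(-c_1\theta^3\sqrt d/2)$ in \eqref{averages}. Choose $d_0=d_0(\theta)$ so that this number and $e^{-cd}$ are both at most $\theta$ for $d\ge d_0$. Then
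$$e_n(t)=-\eta\nabla\Psi(t)+O(\theta^4)\quad\text{on }\Omega_t,$$
while $e_n(t)=O(\theta^3)$ on the complement, which has measure at most $\theta$.

\emph{Step 4: the greedy policy inherits the error.} A direct computation gives $\int_{\T^d}|\nabla\Psi|^2\cos4\pi x_1\,dx=-\pi^2e^{-2\omega(T-t)}$. By Step 3, for $t\in[T/2,T]$,
$$\int_{\T^d}\tfrac12|e_n|^2\cos4\pi x_1\,dx=-\tfrac12\pi^2\eta^2e^{-2\omega(T-t)}+O(\theta^7)\le-c\theta^6 .$$
Let $V(t)=\int_{\T^d}v_n\cos4\pi x_1\,dx$. Then $V(T)=0$, because $v_n(T)$ is a multiple of $\phi$. Integration by parts gives $|V(t)|\le\|z_n(t)\|_{L^1(\T^d)}$. Testing \eqref{error} against $\cos4\pi x_1$, we find
$$-V'+4\omega V+\int_{\T^d}\bar q^{(n)}\cdot z_n\cos4\pi x_1\,dx\le-c\theta^6\qquad\text{a.e. in }[T/2,T].$$
Multiply by $t-T/2$ and integrate over $[T/2,T]$. The first term becomes $\int_{T/2}^TV\,dt$. The left side is therefore at most $C\|z_n\|_{L^1(Q)}$ in absolute value, and $\|z_n\|_{L^1(Q)}\ge c\theta^6$. We conclude by fixing $\theta$.
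\end{proof}

For $i=1,2$, let $\mathcal N_i(d,\varepsilon)$ be the least $n\ge1$ such that \textbf{SPI}$i$ has $\|q^{(k)}-q^*\|_\infty\le\varepsilon$ for all $k>n$, for every game on $\T^d$ satisfying (H1)--(H5) and every initial policy. Theorems \ref{thm:upper} and \ref{thm:lower} give the following.

\begin{corollary}
Fix $\sigma,T>0$, $R\ge2$ and $K\ge1$. There are $c,C,d_0$ such that, for all $d\ge d_0$ and $0<\varepsilon<c$,
$$\mathcal N_1(d,\varepsilon)\le C\varepsilon^{-1/2},\qquad e^{c\sqrt d}\le\mathcal N_2(d,\varepsilon)\le e^{C\sqrt d}\varepsilon^{-1/2}.$$
\end{corollary}

\begin{remark}
The learning rate enters the proof of Theorem \ref{thm:lower} only through the weight of $m^{(1)}$ in \eqref{mixture}. For flux averaging with $\gamma_0=1$ and arbitrary $\gamma_k\in(0,1)$ for $k\ge1$, the same lower bound holds as long as $\prod_{k=1}^{n-1}(1-\gamma_k)\ge e^{-c\sqrt d}$. So a constant learning rate $\gamma<1$ still needs at least of order $\sqrt d$ iterations.
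\end{remark}

\subsection{Independent copies of a game}\label{sec:copies}
Fix a \emph{base game} on $\T^d$ satisfying (H1)--(H5), and an initial policy $q^{(0)}$. In this subsection constants may depend on both, but not on $N$ or $n$. The game made of $N$ independent copies has state $\mathbf x=(x_1,\dots,x_N)\in(\T^d)^N$ and data
$$\mathbf H=\sum_{i=1}^NH(x_i,p_i),\qquad\mathbf f[\mathbf m]=\sum_{i=1}^Nf[\mathbf m_i](x_i),\qquad\mathbf g[\mathbf m]=\sum_{i=1}^Ng[\mathbf m_i](x_i),$$
where $\mathbf m_i$ is the $i$-th marginal of $\mathbf m$. The initial density is $m_0^{\otimes N}$. Each copy keeps its own constraint $|a_i|\le R$ and starts from $q^{(0)}(t,x_i)$. We use bold letters for this game. It is again monotone and potential, and its solution is $\mathbf u^*=\sum_iu^*(t,x_i)$, $\mathbf m^*=(m^*)^{\otimes N}$.

Let $k_0$ be the first index $k\ge1$ at which \textbf{SPI1} in the base game has $m^{(k)}\ne m^*$. If there is no such index, the densities cancel in \eqref{averages} and the two algorithms coincide for every $N$. This is the only case we exclude.

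\begin{theorem}\label{thm:copies}
Let the base game satisfy (H1)--(H5), and assume $k_0<\infty$. There are $c,C>0$ such that the following hold for all sufficiently large $N$.
\begin{itemize}
\item[(i)] For \textbf{SPI1} and all $n\ge1$,
$$\frac{\mathbf J(\bar{\mathbf q}^{(n)})-\mathbf J(\mathbf q^*)}N\le\frac C{n^4},\qquad\frac{\|\nabla\mathbf u^{(n)}-\nabla\mathbf u^*\|_\infty}{\sqrt N}\le\frac C{n^2}.$$
\item[(ii)] For \textbf{SPI2} and all $k_0\le n\le e^{cN}$,
$$\frac{\mathbf J(\bar{\mathbf q}^{(n)})-\mathbf J(\mathbf q^*)}N\ge\frac c{n^2},\qquad\max_{n\le k\le Cn}\frac{\|\nabla\mathbf u^{(k)}-\nabla\mathbf u^*\|_\infty}{\sqrt N}\ge c.$$
\end{itemize}
\end{theorem}
\begin{proof}
A policy of the form $(q(t,x_i))_{i\le N}$ has density $(m^q)^{\otimes N}$, value $\sum_iu^q(t,x_i)$ and potential $NJ(q)$. The greedy update and the smoothing of \textbf{SPI1} preserve this form. So (i) is Theorem \ref{thm:upper} for the base game.

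For (ii) we use \eqref{girsanov}, \eqref{mixture}, \eqref{ell}, \eqref{error}, the first inequality in \eqref{zbound} and the second in \eqref{gap}. Their constants do not involve the size of the convex control set, so they hold for $N$ copies with the same $K$.

\emph{Step 1: an event that the average does not forget.} The two algorithms produce the same greedy policies up to the index $k_0$. Hence $\mathbf m^{(k_0)}=(m^{(k_0)})^{\otimes N}$. Choose $t_0$ and a Borel set $U\subset\T^d$ with $2\zeta:=\int_U(m^{(k_0)}-m^*)(t_0)>0$. Consider the event
$$\mathcal A=\Big\{\frac1N\sum_{i=1}^N\mathbf 1_U(X^i_{t_0})\ge\int_Um^*(t_0)+\zeta\Big\}.$$
Write $\PP^*$ and $\PP_n$ for the laws generated by $\mathbf q^*$ and $\bar{\mathbf q}^{(n)}$. By Hoeffding's inequality, $\mathcal A$ has probability at most $e^{-2\zeta^2N}$ under $\PP^*$. Under the policy $\mathbf q^{(k_0)}$ its probability is at least $1/2$ for large $N$. The event depends only on the state at time $t_0$, so \eqref{mixture} gives
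\begin{equation}\label{event}
\PP^*(\mathcal A)\le e^{-2\zeta^2N},\qquad\PP_n(\mathcal A)\ge\frac1{n(n+1)}\quad\text{for all }n\ge k_0 .
\end{equation}

\emph{Step 2: the potential gap.} Restrict the relative entropy to the partition $\{\mathcal A,\mathcal A^c\}$ and use $(1-p)\log(1-p)\ge-p$. With \eqref{gap} and \eqref{girsanov}, this gives
$$\mathbf J(\bar{\mathbf q}^{(n)})-\mathbf J(\mathbf q^*)\ge\frac{2\sigma}K\KL(\PP_n|\PP^*)\ge\frac{2\sigma}K\,\PP_n(\mathcal A)\Big(\log\frac{\PP_n(\mathcal A)}{\PP^*(\mathcal A)}-1\Big).$$
For $k_0\le n\le e^{\zeta^2N/3}$ and large $N$, the last factor is at least $\zeta^2N$ by \eqref{event}. This proves the first inequality in (ii).

\emph{Step 3: consequences of accuracy.} Let $\varepsilon\in(0,1)$, $n\ge k_0$ and $l=\lceil n/\varepsilon\rceil$. Suppose that
\begin{equation}\label{suppose}
\|\mathbf z_k\|_\infty\le\varepsilon\sqrt N\qquad\text{for all }n\le k\le l .
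\end{equation}
In this step constants do not depend on $\varepsilon$. We have $|\mathbf q^{(k)}-\mathbf q^*|\le K\varepsilon\sqrt N$ for $n<k\le l$. For $k\le n$ we have $|\mathbf q^{(k)}-\mathbf q^*|\le2R\sqrt N$, and these indices have total weight at most $2\varepsilon^2$ in the mixture $\bar{\mathbf m}^{(l)}$. Put $I=\int_0^T|\mathbf e_l(t,\mathbf X_t)|^2dt$. Jensen's inequality in \eqref{averages} gives
\begin{equation}\label{meanI}
\E_lI=\int\bar{\mathbf m}^{(l)}|\mathbf e_l|^2\le\sum_{k=1}^l\frac{2k}{l(l+1)}\int\mathbf m^{(k)}|\mathbf q^{(k)}-\mathbf q^*|^2\le C\varepsilon^2N .
\end{equation}
Relative entropy with respect to a product measure is superadditive. Hence, for every $t$,
$$\sum_{i=1}^N\KL\big(\bar{\mathbf m}^{(l)}_i(t)\,\big|\,m^*(t)\big)\le\KL(\PP_l|\PP^*)\le C\varepsilon^2N .$$
By the inequalities of Pinsker and Cauchy--Schwarz, $\sum_i\dW(\bar{\mathbf m}^{(l)}_i(t),m^*(t))\le C\varepsilon N$. By (H3), the oscillations in $\mathbf x$ of $\delta\mathbf f_l(t)$ and $\delta\mathbf g_l$ are then at most $C\varepsilon N$. The same holds for $\mathbf v_l(0)$, by \eqref{suppose} and because the state space has diameter at most $\sqrt{dN}$.

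Under $\PP_l$, It\^o's formula and \eqref{error} give
$$\int_0^T\boldsymbol\ell(\bar{\mathbf q}^{(l)})(t,\mathbf X_t)\,dt=\mathbf v_l(0,\mathbf X_0)-\int_0^T\delta\mathbf f_l(t,\mathbf X_t)\,dt-\delta\mathbf g_l(\mathbf X_T)+\mathcal M,$$
where $\mathcal M=\sqrt{2\sigma}\int_0^T\mathbf z_l\cdot d\mathbf B$. Subtract the expectation from each term. By \eqref{ell}, \eqref{meanI} and the oscillation bounds, $I\le C\varepsilon N+2K\mathcal M$. By \eqref{suppose}, the quadratic variation of the stochastic integral is at most $2\sigma T\varepsilon^2N$. The exponential martingale inequality gives $\PP_l(\mathcal M>\varepsilon N)\le e^{-N/(4\sigma T)}$. Thus, for some $C_4$,
$$\PP_l(I>C_4\varepsilon N)\le e^{-N/(4\sigma T)} .$$

\emph{Step 4: change of measure.} Let $\Lambda=d\PP_l/d\PP^*$. By \eqref{girsanov}, $\Lambda^2e^{-I/(2\sigma)}$ is a stochastic exponential with $\PP^*$-expectation one. The Cauchy--Schwarz inequality and \eqref{event} give
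$$\PP_l\big(\mathcal A\cap\{I\le C_4\varepsilon N\}\big)\le\PP^*(\mathcal A)^{1/2}\,\E^*\big[\Lambda^2\mathbf 1_{\{I\le C_4\varepsilon N\}}\big]^{1/2}\le\exp\Big(-\zeta^2N+\frac{C_4\varepsilon N}{4\sigma}\Big).$$
Fix $\varepsilon$ with $C_4\varepsilon\le2\sigma\zeta^2$. By \eqref{event} and Step 3,
$$\frac1{l(l+1)}\le\PP_l(\mathcal A)\le e^{-\zeta^2N/2}+e^{-N/(4\sigma T)} .$$
Since $l\le2n/\varepsilon$, this is impossible when $n\le e^{cN}$ with $c$ small and $N$ large. So \eqref{suppose} fails for all such $n$, which is the second inequality in (ii).
\end{proof}

\begin{remark}
Steps 1 and 2 use only the mixture \eqref{mixture} and the presence in it of one product density other than $\mathbf m^*$. They apply equally to Fictitious Play with exact best responses and learning rate $2/(n+2)$, started from a product guess whose best response does not generate $\mathbf m^*$. So the exponent in the $O(n^{-2})$ bound of \cite[Lemma 10]{lp} cannot be improved by a bound on the gap per copy that is uniform in $N$. Part (i) shows that \textbf{SPI1} doubles this exponent. We do not prove an upper bound $e^{CN}$ for \textbf{SPI2} on $N$ copies.
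\end{remark}

\appendix
\section{Proofs of the parabolic estimates}

\begin{proof}[Proof of Lemma \ref{lem:grad}]
Let $Z$ be a standard Gaussian vector and $\mathsf e$ a unit vector. Then
$$\mathsf e\cdot\nabla e^{\sigma t\Delta}\varphi(x)=(2\sigma t)^{-1/2}\,\E\big[\varphi(x+\sqrt{2\sigma t}Z)\,Z\cdot\mathsf e\big].$$
Hence $\|\nabla e^{\sigma t\Delta}\varphi\|_\infty\le(\pi\sigma t)^{-1/2}\|\varphi\|_\infty$. Also $\|\nabla e^{\sigma t\Delta}\varphi\|_\infty\le\|\nabla\varphi\|_\infty$. Since $\int_0^\infty e^{-\lambda s}(\pi\sigma s)^{-1/2}ds=(\sigma\lambda)^{-1/2}$, Duhamel's formula gives
$$\|\nabla v\|_\lambda\le(\sigma\lambda)^{-1/2}\big(R\|\nabla v\|_\lambda+\|f_1\|_\lambda\big)+T\|\nabla f_2\|_\infty+\|\nabla v(\tau)\|_\infty .$$
The left side is finite because $r>d+2$, and $R(\sigma\lambda)^{-1/2}\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Let $\varphi$ be smooth with $|\nabla\varphi|\le1$. Let $v$ solve $-\partial_sv-\sigma\Delta v+q'\cdot\nabla v=0$ on $[0,t]\times\T^d$ with $v(t)=\varphi$. By \eqref{duality},
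$$\int_{\T^d}\varphi\,(m^q-m^{q'})(t)=\int_0^t\!\!\int_{\T^d}m^q(q'-q)\cdot\nabla v,$$
and $|\nabla v|\le C$ by Lemma \ref{lem:grad}. This proves \eqref{stabW}. Estimate \eqref{stabTV} follows from \eqref{girsanov} and Pinsker's inequality. Finally, \eqref{girsanov} shows that $d\PP^q/d\PP^{q'}$ has third moment at most $e^{6R^2T/\sigma}$ under $\PP^{q'}$. H\"older's inequality gives $\int_Qm^q\beta\le C(\int_Qm^{q'}\beta^{3/2})^{2/3}$, which implies \eqref{holder}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ratio}]
We represent the densities through Brownian bridges, a classical device (see e.g. \cite{qz}). Let $X_s=X_0+\sqrt{2\sigma}B_s$ modulo $\Z^d$, with $X_0\sim m_0$ independent of $B$. Fix $t\in(0,T]$, and let $m^0$ be the density of the zero policy. By Girsanov's theorem,
\begin{equation}\label{bridge}
\frac{m^q}{m^0}(t,X_t)=\E\big[e^{\Phi(q)}\,\big|\,X_t\big],\qquad\Phi(q)=-\frac1{\sqrt{2\sigma}}\int_0^tq\cdot dB-\frac1{4\sigma}\int_0^t|q|^2ds .
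\end{equation}

\emph{Step 1.} Suppose that $\xi\in\R^d$ has independent coordinates with $\E e^{c\xi_i^2}\le C$. Then
\begin{equation}\label{subgauss}
\E e^{M|\xi|}\le e^{C_M\sqrt d}\qquad\text{for every }M>0,
\end{equation}
with $C_M$ independent of $d$. Indeed, $M|\xi|\le M^2\sqrt d/(4c)+c|\xi|^2/\sqrt d$, and $\E e^{c\xi_i^2/\sqrt d}\le C^{1/\sqrt d}$ by Jensen's inequality.

This applies to a standard Gaussian vector $Z$. It also applies to $\xi=\sqrt{2\sigma}B_t$ conditionally on $(X_0,X_t)$. To see this, let $y\in[-\frac12,\frac12)^d$ represent $X_t-X_0$. The $\xi_i$ are conditionally independent, and $\xi_i$ takes the value $s\in y_i+\Z$ with probability proportional to $e^{-s^2/(4\sigma t)}$. Since $s^2\ge y_i^2$ and $t\le T$,
$$\E\big[e^{\xi_i^2/(8\sigma T)}\,\big|\,X_0,X_t\big]\le\sum_{s\in y_i+\Z}\exp\Big(\frac{s^2}{8\sigma T}-\frac{s^2-y_i^2}{4\sigma T}\Big)\le C .$$

\emph{Step 2.} We claim that for every Borel field $a$ with $|a|\le M$,
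\begin{equation}\label{expmoment}
\E\Big[\exp\int_0^ta(s,X_s)\cdot dB_s\,\Big|\,X_t\Big]\le e^{C_M\sqrt d}.
\end{equation}
Enlarge the filtration by $\mathcal G=\sigma(X_0,B_t)$ at time zero. In the enlarged filtration, $W_s=B_s-\int_0^s\frac{B_t-B_\tau}{t-\tau}d\tau$ is a Brownian motion on $[0,t]$, and stochastic integrals of bounded predictable processes are unchanged \cite[Chapters II and VI]{protter}. Write
$$\frac{B_t-B_s}{t-s}=\frac{B_t}t+\Gamma_s .$$
The process $\Gamma$ is independent of $\mathcal G$, and $\sqrt{t(t-s)}\,\Gamma_s$ has the law of $\sqrt s\,Z$. We have
$$\int_0^ta\cdot dB\le\int_0^ta\cdot dW+M|B_t|+M\int_0^t|\Gamma_s|\,ds .$$
Jensen's inequality for the probability measure $ds/(2\sqrt{t(t-s)})$ on $(0,t)$ gives $\E\exp(2M\int_0^t|\Gamma_s|ds)\le\E e^{4M\sqrt T|Z|}$. Also $\E[\exp(2\int_0^ta\cdot dW)\,|\,\mathcal G]\le e^{2M^2T}$. By the Cauchy--Schwarz inequality,
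$$\E\Big[\exp\int_0^ta\cdot dB\,\Big|\,\mathcal G\Big]\le e^{M|B_t|}\,e^{M^2T}\big(\E e^{4M\sqrt T|Z|}\big)^{1/2}.$$
Now condition on $(X_0,X_t)$, apply \eqref{subgauss} to $B_t$ and to $Z$, and then condition on $X_t$. This proves \eqref{expmoment}.

\emph{Step 3.} We may assume $q\ne q'$. Let $\varepsilon=\|q'-q\|_\infty/(2R)\in(0,1]$, and put
$$\tilde\Phi=\Phi(q)+\frac{\Phi(q')-\Phi(q)}\varepsilon .$$
Both $\tilde\Phi$ and $-\Phi(q)$ have the form $\int_0^ta\cdot dB+O(1)$ with $|a|\le C$. Since $\Phi(q')=(1-\varepsilon)\Phi(q)+\varepsilon\tilde\Phi$, the inequalities of H\"older and Jensen, with \eqref{bridge} and \eqref{expmoment}, give
$$\frac{m^{q'}}{m^q}(t,X_t)\le\bigg(\frac{\E[e^{\tilde\Phi}\,|\,X_t]}{\E[e^{\Phi(q)}\,|\,X_t]}\bigg)^{\varepsilon}\le\Big(\E[e^{\tilde\Phi}\,|\,X_t]\;\E[e^{-\Phi(q)}\,|\,X_t]\Big)^{\varepsilon}\le e^{C\varepsilon\sqrt d}.$$
The densities are positive and continuous, so the bound holds at every point. Exchanging $q$ and $q'$ completes the proof.
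\end{proof}

\end{document}
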